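# Binary-Outcome Nonparametric Instrumental Variable Regression with an Unknown Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing methods for nonparametric instrumental variable (NPIV) regression with a binary outcome require the distribution of the reduced-form error, that is, the link function, to be known. We show that an order condition decides whether this knowledge is needed. We consider mildly ill-posed first stages with periodic regressors. With as many instruments as regressors, no nonconstant structural function is identified. With one more sufficiently relevant instrument, every structural function in an open dense set is identified up to location and scale. We then give a polynomial-time stochastic gradient algorithm that knows neither the link nor the first stage. Locally uniformly on that set, it attains the minimax rate of the problem in which both are known and the latent outcome is observed, without logarithmic loss. The link only needs to be bi-Lipschitz. We also prove identification for Gaussian first stages, and for generic smooth first stages when the error is merely conditionally symmetric.

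## 1 Introduction

Many outcomes in causal inference are binary: a consumer buys or does not, a patient recovers or does not. A standard model is
$$Y=\mathbf 1\{h^\star(X)+\varepsilon>0\},$$
where $X$ is endogenous and an instrument $Z$ is available. Write $\mathcal Ph(z)=\mathbb E[h(X)\mid Z=z]$. If the reduced-form error is independent of $Z$, then
$$\mathbb E[Y\mid Z]=F(\mathcal Ph^\star(Z))$$
for a monotone link $F$.

Fonseca, Peixoto and Saporito [1] estimate $h^\star$ by stochastic gradient descent when $F$ is known. They remark that it is unclear how to build a useful risk when the error distribution is unknown. They also note that independence with a known link is the only available assumption that leaves $h^\star$ fully nonparametric.

Without $F$, the data reveal only how $\mathcal Ph^\star$ orders the values of $Z$. We show that a surplus instrument makes this ordering sufficient, both for identification and for estimation at the best possible rate.

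Section 2 describes the model. Section 3 introduces a convex risk and proves the order condition. Section 4 gives the algorithm and its optimality, and Section 5 treats other first stages and weaker error assumptions. All proofs are in Appendix A.

### 1.1 Previous work

For continuous outcomes, identification in NPIV regression goes back to [2], and minimax rates to [3, 4]. The binary model studied here is due to Centorrino and Florens [5], who use Tikhonov regularization with a known link. Their paper and [1] are the closest to ours.

Other approaches to an unknown error distribution rest on different restrictions. Control functions need an independence assumption in a triangular system [6]. Special-regressor methods need an exogenous variable that enters the latent outcome additively [7]. Matzkin [8] treats exogenous regressors under shape restrictions, and single-equation models are in general only set identified [9]. Nonlinearity of a first stage [10] and heteroskedasticity [11] have both been used to identify finite-dimensional parameters.

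Our equation also describes an agent with information $Z$ who acts when expected utility, plus a taste shock, is positive. That model is studied with parametric utility in [12, 13].

Our algorithm borrows from the single-index literature. Its first loop minimizes a convex relative of Han's rank criterion [14]. Its second loop is a binned, preconditioned version of the Isotron [15, 16]. Root-$n$ score estimators are known in fixed dimension [17], while the high-dimensional analysis in [18] gives the rate $n^{-1/3}$. Those papers consider a linear index in observed covariates. Here the index is an unknown smoothing operator applied to an unknown function.

### 1.2 Contribution

We prove an order condition for identification when $h^\star$ and $F$ are both unrestricted in form (Theorem 3.2). We also prove that the link can be eliminated with Lipschitz stability, although recovering $h^\star$ remains ill-posed. This leads to an algorithm with the optimal NPIV rate (Theorem 4.2). To our knowledge, these are the first identification and rate results for this model with an unknown link.

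## 2 Problem setup and notation

Let $Y^\star=h^\star(X)+\varepsilon$ and $Y=\mathbf 1\{Y^\star>0\}$, with $\mathbb E[\varepsilon\mid Z]$ constant. As in [1, 5], assume that
$$\eta=Y^\star-\mathcal Ph^\star(Z)$$
is independent of $Z$. With $F(y)=\mathbb P(\eta>-y)$, this gives
$$r(Z):=\mathbb E[Y\mid Z]=F(\mathcal Ph^\star(Z)).\tag{1}$$
We assume that $F$ is strictly increasing on the range of $\mathcal Ph^\star$. Since $F$ is unknown, $h^\star$ can at best be determined up to the maps $h\mapsto\lambda h+\mu$ with $\lambda>0$. We say that $h^\star$ is *identified* when it is so determined.

To avoid boundary effects, $X$ takes values in the torus $\mathbb T^d$. The instrument is
$$Z=(W,T)\in\mathcal Z=\mathbb T^d\times[0,1]^p,$$
so $p\ge0$ counts the surplus instruments. The density of $Z$ is bounded above and away from zero.

We write $\|\cdot\|$ for the $L^2(Z)$ norm. The norm of the Sobolev space $H^\beta$ is given by $\|h\|_\beta^2=\sum_k\langle k\rangle^{2\beta}|h_k|^2$, where $h_k$ are the Fourier coefficients and $\langle k\rangle=(1+|k|^2)^{1/2}$. Set
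$$\mathcal P_th(w)=\mathcal Ph(w,t),\qquad \phi(z,k)=\mathbb E\big[e^{2\pi ik\cdot(X-W)}\mid Z=z\big].$$

**Assumption 2.1 (Ordinary smooth first stage).** There is $a>0$ such that:

1. $|\partial_z^\beta\Delta_k^\alpha\phi(z,k)|\le C_{\alpha\beta}\langle k\rangle^{-a-|\alpha|}$ for all multi-indices $\alpha,\beta$, where $\Delta_k$ denotes finite differences;
2. $|\phi(z,k)|\ge c\langle k\rangle^{-a}$ for all $z$ and all large $|k|$;
3. each $\mathcal P_t:H^0\to H^a$ is bijective.

Thus the problem is complete and mildly ill-posed of degree $a$. The law of $X-W$ is unknown and may depend on all of $Z$.

**Assumption 2.2 (Relevance of $T$).** For each $w$, the laws of $X$ given $Z=(w,t)$, as $t$ varies, include $d+2$ linearly independent measures.

**Example 2.3.** Let $X=W+\sigma(T)V$ modulo 1, with $\sigma$ smooth, positive and nonconstant. Let $V$ be independent of $Z$, with characteristic function $(1+|\xi|^2)^{-a/2}$. The case $d=1$, $a=2$ is Laplace noise. Assumption 2.1 is immediate. For Assumption 2.2, take a linear relation among the laws with distinct scales $\sigma_i$ and expand its Fourier coefficients in powers of $|k|^{-2}$. This gives $\sum_ic_i\sigma_i^{-a-2l}=0$ for all $l\ge0$, so every $c_i$ vanishes.

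Throughout, $h^\star\in H^s$ with $s>0$ and $s+a>d/2$. Fix $s_0\in(d/2-a,s)$. Assumption 2.1 implies
$$\|\mathcal Pf\|\asymp\|f\|_{-a},\qquad \|\mathcal Pf\|_\infty+\|\nabla_t\mathcal Pf\|_\infty\le C\|f\|_{s_0}.\tag{2}$$

## 3 The risk and its minimizers

Let $Z'$ be an independent copy of $Z$, and write $x^-=\max(-x,0)$. Define
$$\mathcal R(h)=\mathbb E\Big[\big\{(r(Z)-r(Z'))\,(\mathcal Ph(Z)-\mathcal Ph(Z'))\big\}^-\Big].\tag{3}$$
This risk is convex and can be computed from the law of the data. It vanishes at every $h$ that satisfies (1) with some nondecreasing link. Identification therefore follows once we know its zeros.

Estimation needs a quantitative property as well. An index that is nearly a function of $\mathcal Ph$ should be nearly an *affine* function of $\mathcal Ph$.

**Definition 3.1.** A nonconstant $h_0\in H^s$ is *stable* if there is $\kappa>0$ such that
$$\mathbb E\Big[\operatorname{Var}\big(\mathcal Pf(Z)\mid\mathcal Ph(Z)\big)\,\mathbf 1\{\mathcal Ph(Z)\notin E\}\Big]\ \ge\ \kappa\inf_{\lambda,\mu\in\mathbb R}\|\mathcal P(f-\lambda h-\mu)\|^2\tag{4}$$
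for all $f\in H^{-a}$, all $h\in H^s$ with $\|h-h_0\|_{s_0}\le\kappa$, and all Borel sets $E$ with $\mathbb P(\mathcal Ph(Z)\in E)\le\kappa$. We denote the set of stable functions by $\mathcal G$.

**Theorem 3.2 (Order condition).** *Let Assumption 2.1 hold.*

*(a) If $p=0$, no nonconstant $h^\star$ is identified. The functions in $H^s$ compatible with the law of $(X,Z,Y)$ span an infinite-dimensional space.*

*(b) If $p\ge1$ and Assumption 2.2 holds, then $\mathcal G$ is open and dense in $H^s$. For $h^\star\in\mathcal G$, the zeros of $\mathcal R$ in $H^s$ are exactly the functions $\lambda h^\star+\mu$ with $\lambda\ge0$. In particular, $h^\star$ is identified.*

Once $h^\star$ is normalized, (1) also determines $F$ at almost every value of the index.

The reason for the dichotomy is as follows. When $p=0$, the range of $\mathcal P$ is closed under smooth transformations. When $p\ge1$, every element $u$ of the range solves a linear equation $\partial_tu=L_tu$, where $L_t$ has order zero. A nonlinear transformation changes how the singularities of $u$ evolve in $t$, and so destroys this equation. This handles a dense set of functions of finite smoothness, described in Lemma A.1. A compactness argument extends the conclusion to a neighborhood of each, so $\mathcal G$ also contains a dense set of trigonometric polynomials.

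## 4 Algorithm: construction and theory

We fix location and scale by normalizing two coefficients. Let $e_\star$ be a nonconstant element of the real Fourier basis, let $R>\|e_\star\|_s$, and put
$$\mathcal H=\Big\{h:\ \|h\|_s\le R,\ \int h=0,\ \int he_\star=1\Big\}.$$
We give $\mathcal H$ the $H^0$ topology, in which it is compact. Under Assumptions 2.1 and 2.2, the set $\mathcal H\cap\mathcal G$ is open and dense in $\mathcal H$ (see Appendix A.1).

Set
$$K=n^{1/(2s+2a+d)},\qquad\delta=K^{-(s+a)},\qquad\text{so that}\quad n\delta^2=K^d.$$
Let $S_K$ be the real trigonometric polynomials with frequencies $|k|\le K$, and let $\mathcal H_K=\mathcal H\cap S_K$. We use $4n$ independent observations of $(X,Z,Y)$: $n$ for preliminary estimators, $2n$ for the first loop and $n$ for the second.

### 4.1 On the preliminary estimators

Let $\hat r$ be a histogram regression of $Y$ on $Z$. For $|k|\le K$, let $\hat\phi(\cdot,k)$ be a piecewise polynomial regression of $e^{2\pi ik\cdot(X-W)}$ on $Z$, and put
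$$\hat{\mathcal P}f(z)=\sum_{|k|\le K}f_k\,e^{2\pi ik\cdot w}\,\hat\phi(z,k).$$
We call a link *$\Lambda$-regular* if its difference quotients on the range of $\mathcal Ph^\star$ lie in $[\Lambda^{-1},\Lambda]$.

**Proposition 4.1.** *Under Assumption 2.1, these regressions can be tuned so that, with probability tending to one,*
$$\|(\hat{\mathcal P}-\mathcal P)f\|_\infty\le\delta\|f\|_s\quad\text{for all }f\in S_K.\tag{5}$$
*Moreover, $\mathbb E\|\hat r-r\|\to0$ uniformly over $h^\star\in\mathcal H$ and $\Lambda$-regular links.*

Define $\psi(z)\in S_K$ by
$$\langle\psi(z),f\rangle_{-a}=\hat{\mathcal P}f(z)\quad\text{for all }f\in S_K.$$
The density ratio of [1] represents the functional $f\mapsto\mathcal Pf(z)$ in $L^2(X)$, so $\psi$ is a preconditioned estimate of that ratio. All projections below are taken in $\|\cdot\|_{-a}$.

**Algorithm 1.** The inputs are $\hat r$, $\hat{\mathcal P}$, a radius $\rho$ and a step constant $\gamma$.

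*First loop.* Start from $\tilde h_0=e_\star$. For $m=1,\dots,n$:

1. Draw a fresh pair $(Z,Z')$.
2. Set $\tilde g_m=(\hat r(Z)-\hat r(Z'))(\psi(Z)-\psi(Z'))$.
3. Set $\tilde h_m=\operatorname{proj}_{\mathcal H_K}\big[\tilde h_{m-1}+(nK^d)^{-1/2}\,\tilde g_m\mathbf 1\{\langle\tilde g_m,\tilde h_{m-1}\rangle_{-a}<0\}\big]$.

Then put $\hat h_0=\frac1n\sum_{m=0}^{n-1}\tilde h_m$ and $\mathcal C=\{h\in\mathcal H_K:\|h-\hat h_0\|_{-a}\le\rho\}$.

*Second loop.* Let $B=M=\lfloor\sqrt n\rfloor$ and $b=4R\delta$. For $m=1,\dots,M$:

1. Draw $B$ fresh observations and an independent $\theta\sim\mathrm{Unif}[0,1]$.
2. Group the observations by the value of $\lfloor\hat{\mathcal P}\hat h_{m-1}(Z_i)/b-\theta\rfloor$. Let $\bar Y_{[i]}$ be the mean outcome in the group containing $i$.
3. Set $g_m=\frac1B\sum_i(Y_i-\bar Y_{[i]})\psi(Z_i)$.
4. Set $\hat h_m=\operatorname{proj}_{\mathcal C}[\hat h_{m-1}+(\gamma/m)g_m]$.

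The output is $\hat h=\hat h_M$.

Each projection is a convex program with at most two quadratic constraints in dimension $O(K^d)$. The algorithm therefore runs in polynomial time.

### 4.2 Error bounds

Fix a law of $(X,Z)$ satisfying Assumptions 2.1 and 2.2. The algorithm does not know this law, but constants may depend on it.

**Theorem 4.2.** *Let $\mathcal K\subset\mathcal H\cap\mathcal G$ be compact and let $\Lambda\ge1$.*

*(a) There are $\rho_0,\gamma_0>0$ with the following property. Fix $\rho\in(0,\rho_0]$ and $\gamma\ge\gamma_0$. Then there are a constant $C$ and events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that*
$$\mathbb E\big[\|\hat h-h^\star\|_0^2\,\mathbf 1_{\Omega_n}\big]\le Cn^{-\frac{2s}{2s+2a+d}},\qquad\mathbb E\big[\|\mathcal P(\hat h-h^\star)\|^2\,\mathbf 1_{\Omega_n}\big]\le Cn^{-\frac{2s+2a}{2s+2a+d}}.$$
*The limit and both bounds are uniform over $h^\star\in\mathcal K$ and $\Lambda$-regular links.*

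*(b) Suppose that $\mathcal K$ has nonempty interior in $\mathcal H$. Suppose also that $Y^\star$ is observed, the law of $(X,Z)$ is known, and $\eta$ is known to be standard normal. Then, for some $c>0$ and all large $n$,*
$$\inf_{\tilde h}\sup_{h^\star\in\mathcal K}\mathbb P\Big(\|\tilde h-h^\star\|_0^2\ge cn^{-\frac{2s}{2s+2a+d}}\Big)\ge c.$$
*The corresponding lower bound holds for the projected error.*

The normal link is $\Lambda$-regular for large $\Lambda$, so both rates in (a) are minimax optimal in probability. Part (b) is a localized form of the classical bound in [4]. The new statement is (a).

**Remark 4.3.** A Lipschitz link can only be estimated at rate $n^{-1/3}$. When $s+a>d$, the index in (a) converges faster than that. The group means $\bar Y_{[i]}$ are very noisy estimates of the link, but they enter $g_m$ linearly and their noise averages out.

## 5 Other first stages and weaker error assumptions

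The two results in this section concern identification only, and neither uses Assumption 2.1.

First, suppose that $T$ weakens the instrument $W$ by garbling it. Then there are no exceptional structural functions, and periodicity is unnecessary. The result is an analogue of von Neumann–Morgenstern uniqueness for the nonconvex family of lotteries generated by $Z$.

**Proposition 5.1.** *Let $(W,T)$ have support $\mathcal W\times[0,1]$, where $\mathcal W$ is a connected metric space. Suppose that $\mathcal P$ maps bounded continuous functions injectively to continuous functions. Suppose also that $\mathcal P_t=Q_t\mathcal P_0$ for $t>0$, where $Q_t$ is a Markov kernel and each $Q_t(w,\cdot)$ has full support. Then every nonconstant bounded continuous $h^\star$ is identified among bounded continuous functions.*

This covers $X=W+\sigma(T)V$ with $\mathcal W=\mathbb R^d$, independent Gaussian noise $V$, and $\sigma$ positive, continuous and strictly increasing.

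Second, drop the independence of $\eta$ and $Z$. Assume only that, given $Z$, the error $\eta$ is symmetric about zero with a density that is positive near zero. Conditional symmetry is the setting in which [1] raises its question. As in Manski [19], $r-\frac12$ then has the sign of $\mathcal Ph^\star$. This suggests the convex risk
$$\mathcal R_{\rm sign}(h)=\mathbb E\big[\{(r(Z)-\tfrac12)\,\mathcal Ph(Z)\}^-\big].$$

**Proposition 5.2.** *Let $Z$ have support $[0,1]^{d_Z}$ with $d_Z\ge2$. Give the positive smooth conditional densities of $X\in\mathbb T^d$ given $Z$ the $C^\infty$ topology. A residual set of these densities has the following property. For every $h^\star\in H^0$ such that $\mathcal Ph^\star$ takes both signs, the zeros of $\mathcal R_{\rm sign}$ in $H^0$ are exactly $\lambda h^\star$ with $\lambda\ge0$.*

This is consistent with Theorem 3.2(a), because smooth conditional densities violate Assumption 2.1.

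## 6 Conclusion

In mildly ill-posed binary NPIV regression, an unknown link destroys identification when there are as many instruments as regressors. One surplus instrument generically restores identification, and also the rate available with the latent outcome.

The rate theorem has limitations. It assumes periodicity, and its tuning depends on the parameter class. The constant $\kappa$ comes from compactness and is not explicit. We do not determine the rate outside $\mathcal G$ or under conditional symmetry alone.

## References

[1] Y. Fonseca, C. Peixoto, Y. Saporito. Nonparametric instrumental variable regression through stochastic approximate gradients. NeurIPS, 2024. arXiv:2402.05639.

[2] W. Newey, J. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 2003.

[3] P. Hall, J. Horowitz. Nonparametric methods for inference in the presence of instrumental variables. *Ann. Statist.*, 2005.

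[4] X. Chen, M. Reiss. On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 2011.

[5] S. Centorrino, J.-P. Florens. Nonparametric instrumental variable estimation of binary response models with continuous endogenous regressors. *Econometrics and Statistics*, 2021.

[6] R. Blundell, J. Powell. Endogeneity in semiparametric binary response models. *Rev. Econ. Stud.*, 2004.

[7] Y. Dong, A. Lewbel. A simple estimator for binary choice models with endogenous regressors. *Econometric Reviews*, 2015.

[8] R. Matzkin. Nonparametric and distribution-free estimation of the binary threshold crossing and the binary choice models. *Econometrica*, 1992.

[9] A. Chesher. Single equation endogenous binary response models. cemmap working paper CWP23/09, 2009.

[10] J. C. Escanciano, D. Jacho-Chávez, A. Lewbel. Identification and estimation of semiparametric two-step models. *Quantitative Economics*, 2016.

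[11] R. Rigobon. Identification through heteroskedasticity. *Rev. Econ. Stat.*, 2003.

[12] H. Ahn, C. Manski. Distribution theory for the analysis of binary choice under uncertainty with nonparametric estimation of expectations. *J. Econometrics*, 1993.

[13] L.-Y. Chen, S. Lee, M. J. Sung. Maximum score estimation of preference parameters for a binary choice model under uncertainty. arXiv:1304.5747.

[14] A. Han. Non-parametric analysis of a generalized regression model. *J. Econometrics*, 1987.

[15] A. Kalai, R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. COLT, 2009.

[16] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. arXiv:1104.2018.

[17] F. Balabdaoui, P. Groeneboom, K. Hendrickx. Score estimation in the monotone single index model. arXiv:1712.05593.

[18] R. Dai, H. Song, R. F. Barber, G. Raskutti. Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.

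[19] C. Manski. Semiparametric analysis of discrete response. *J. Econometrics*, 1985.

[20] M. Ruzhansky, V. Turunen. *Pseudo-Differential Operators and Symmetries*. Birkhäuser, 2010.

[21] M. Taylor. *Pseudodifferential Operators and Nonlinear PDE*. Birkhäuser, 1991.

[22] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Proofs

Assumption 2.1 says that $(\mathcal P_t)$ is a smooth family of invertible elliptic pseudodifferential operators of order $-a$. We use the following standard facts about operators with symbols of type $(1,0)$ [20, 21].

- **(P1)** An operator of order $m$ maps $H^\beta$ boundedly to $H^{\beta-m}$, and also maps local $H^\beta$ regularity to local $H^{\beta-m}$ regularity. In particular, it preserves smoothness on open sets.
- **(P2)** The inverse $\mathcal P_t^{-1}$ has order $a$. The isomorphisms $\mathcal P_t:H^\beta\to H^{\beta+a}$ depend smoothly on $t$ in operator norm.
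- **(P3)** The commutator of operators of orders $m$ and $m'$ has order $m+m'-1$, uniformly over bounded families of symbols.
- **(P4)** (Coifman–Meyer.) If $A$ has order 1 and $\chi$ is Lipschitz, then $[A,\chi]$ is bounded on $H^0$.
- **(P5)** If $\beta>d/2$, composition with a smooth function preserves $H^\beta$.

The bounds (2) follow from (P2) and Sobolev embedding. For $L$ of order zero we have $\partial_i[L,\chi]=[\partial_iL,\chi]-(\partial_i\chi)L$, so (P4) shows that $[L,\chi]$ maps $H^0$ to $H^1$.

### A.1 The order condition

Until the proof of Theorem 3.2, let $p\ge1$ and let both assumptions hold. Fix an integer $N\ge\max(d+2,s+a)$.

For $u=\mathcal Ph$, call $z\in\mathbb T^d\times(0,1)^p$ *regular* if $\nabla_tu(z)\ne0$. Let $\mathcal Z_1$ be the open set of points $z$ at which $\nabla_t\mathcal Pg(z)\ne0$ for some smooth $g$.

**Lemma A.1.** *A residual set of $h\in H^{N-a}$ satisfies the following conditions:*

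*(i) for every $w$, the function $u(w,\cdot)$ is nonconstant;*

*(ii) regular points are dense in $\mathcal Z_1$;*

*(iii) $h$ is not locally in $H^{N+1-a}$ on any nonempty open set.*

*Proof.* (i) Fix $w_0$. By Assumption 2.2, there are points $t_0,\dots,t_{d+1}$ and smooth functions $g_1,\dots,g_{d+1}$ such that the matrix
$$A(w)=\big(\mathcal Pg_l(w,t_i)-\mathcal Pg_l(w,t_0)\big)_{i,l=1}^{d+1}$$
is invertible at $w_0$. It remains invertible on a closed ball $O$ around $w_0$.

Given $h$, put $D(w)=(u(w,t_i)-u(w,t_0))_{i=1}^{d+1}$. The function $h+\sum_lc_lg_l$ can violate (i) at $w\in O$ only if $c=-A(w)^{-1}D(w)$. These vectors $c$ lie in a $C^1$ image of a $d$-dimensional ball, which is null in $\mathbb R^{d+1}$. Hence the functions satisfying (i) on $O$ are dense. They form an open set because $O$ is compact. Finitely many such balls cover $\mathbb T^d$.

(ii) Choose interior points $z_1,z_2,\dots$ that are dense in $\mathcal Z_1$. Each map $h\mapsto\nabla_t\mathcal Ph(z_i)$ is linear, continuous and nonzero. It is therefore nonzero on an open dense set.

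(iii) For a smooth cutoff $\chi\not\equiv0$ and an integer $l$, the set $\{h:\|\chi h\|_{N+1-a}\le l\}$ is closed in $H^{N-a}$. It lies in a proper subspace, so it has empty interior. Take the union over $l$ and over one cutoff supported in each member of a countable base. ∎

The next lemma is an integer-order instance of Bony's paralinearization (see [21]).

**Lemma A.2.** *Let $L$ have order zero, let $u\in H^N(\mathbb T^d)$, and let $G$ be smooth. Suppose that $G'(u)Lu-L[G(u)]$ is smooth near $w_0$, and that $G''(u)Lu\ne0$ at $w_0$. Then $u$ is in $H^{N+1}$ near $w_0$.*

*Proof.* Let $|\alpha|=N$, and write $\equiv$ for equality modulo $H^1$. For smooth $\Psi$ and vector-valued $U\in H^N$,
$$\partial^\alpha\Psi(U)\equiv\nabla\Psi(U)\cdot\partial^\alpha U.\tag{6}$$
To see this, differentiate the remainder once more. Each resulting term contains at least two derivative factors of $U$, with total order $N+1$. The highest factor is square integrable. The others have order at most $(N+1)/2<N-d/2$, so they are bounded.

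Using (P3), (6), (P4) and (P3) in turn,
$$\partial^\alpha L[G(u)]\equiv L\partial^\alpha G(u)\equiv L[G'(u)\partial^\alpha u]\equiv G'(u)L\partial^\alpha u\equiv G'(u)\partial^\alpha Lu.$$
Applying (6) to $U=(u,Lu)$ gives
$$\partial^\alpha[G'(u)Lu]\equiv G'(u)\partial^\alpha Lu+G''(u)(Lu)\,\partial^\alpha u.$$
Subtracting, we find that $G''(u)(Lu)\,\partial^\alpha u$ is in $H^1$ near $w_0$. The coefficient $G''(u)Lu$ is $C^1$ and nonzero there. Hence $\partial^\alpha u$ is in $H^1$ near $w_0$. ∎

**Lemma A.3.** *Every $h\in H^{N-a}$ satisfying (i)–(iii) is stable.*

*Proof.* Suppose not. Then (4) fails with $\kappa=1/j$ for some $h_j$, $f_j$ and $E_j$. Put $u=\mathcal Ph$, $v_j=\mathcal Ph_j$ and $q_j=\mathcal Pf_j$.

Subtracting an affine function of $h_j$ from $f_j$ changes neither side of (4). After rescaling, we may therefore assume that $\|q_j\|=1$ and that $q_j$ is orthogonal to $1$ and $v_j$. With $G_j(y)=\mathbb E[q_j\mid v_j=y]$, we have
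$$\mathbb E\big[(q_j-G_j(v_j))^2\,\mathbf 1\{v_j\notin E_j\}\big]\to0,\qquad\mathbb P(v_j\in E_j)\to0.\tag{7}$$
By (2), $v_j\to u$ and $\nabla_tv_j\to\nabla_tu$ uniformly. Also, $(f_j)$ is bounded in $H^{-a}$, so $(\nabla_tq_j)$ is bounded in $L^2(Z)$. Pass to a subsequence with $f_j\rightharpoonup f$ in $H^{-a}$, and put $q=\mathcal Pf$.

*Step 1: convergence near a regular point.* Let $z_0$ be regular. Write $z=(z',\tau)$, where $\tau$ is a coordinate of $t$ with $\partial_\tau u(z_0)\ne0$. There are a box $U'\times J$ around $z_0$ and an open interval $I\ni u(z_0)$ such that, for large $j$,
$$c\le|\partial_\tau v_j|\le C\ \text{ on }U'\times J,\qquad v_j(z',J)\supset I\ \text{ for all }z'\in U'.$$
Let $\tau_j(z',\cdot)$ be the inverse of $v_j(z',\cdot)$. Define $Q_j(z',y)=q_j(z',\tau_j(z',y))$, and let $\bar Q_j(y)$ be its average over $z'\in U'$.

By change of variables, $(Q_j)$ is bounded in $H^1(I;L^2(U'))$, and hence in $L^\infty(I;L^2(U'))$. The same change of variables gives $|I\cap E_j|\le C\,\mathbb P(v_j\in E_j)$. Since the average minimizes squared error, (7) yields
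$$\int_I\int_{U'}(Q_j-\bar Q_j)^2\le\int_{I\setminus E_j}\int_{U'}(Q_j-G_j)^2+C|I\cap E_j|\to0.$$

The functions $\bar Q_j$ are bounded in $H^1(I)$, so a subsequence converges uniformly to some $G$. Choose a smaller open box $U=U_W\times U_T\ni z_0$ with $u(\bar U)\subset I$. Along that subsequence, $q_j\to G(u)$ in $L^2(U)$. Thus $q=G(u)$ on $U$. The argument applies to every subsequence, so the whole sequence converges to $q$ in $L^2(U)$.

All $\tau$-derivatives of $q$ are square integrable, so $q(z',\cdot)$ is smooth for almost every $z'$. Each $u(z',\cdot)$ is a smooth diffeomorphism on the corresponding section of $U$. The images of these sections, over any full-measure set of $z'$, cover $u(U)$. Hence $G$ is smooth on $u(U)$.

*Step 2: global convergence.* Let $\chi$ be a smooth cutoff supported in $U_W$. By (P2) and (P3), for every $t$,
$$\|\chi(f_j-f)\|_{-a}\le C\|\mathcal P_t[\chi(f_j-f)]\|_0\le C\|\chi\,\mathcal P_t(f_j-f)\|_0+C\|f_j-f\|_{-a-1}.$$
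Average over $t\in U_T$. The first term tends to zero by Step 1, and the second by compact embedding.

By (i), the sets $U_W$ cover $\mathbb T^d$. A partition of unity gives $f_j\to f$ in $H^{-a}$. Therefore
$$\|q\|=1,\qquad q\perp1,\qquad q\perp u.\tag{8}$$

*Step 3: $G$ is affine.* Fix $(w_0,t_0)\in U$. Modify $G$ away from $u(w_0,t_0)$ so that it is smooth on $\mathbb R$. Let $L=(\partial_\tau\mathcal P_t)\mathcal P_t^{-1}$, evaluated at $t_0$. This operator has order zero.

On the slice $t=t_0$ we have $\partial_\tau u=Lu$ and $\partial_\tau q=Lq$. The maps $t\mapsto q(\cdot,t)$ and $t\mapsto G(u(\cdot,t))$ are $C^1$ into $H^0$. Differentiating $q=G(u)$ therefore gives $Lq=G'(u)Lu$ near $w_0$. Since $q-G(u)$ vanishes near $w_0$, the function $L[q-G(u)]$ is smooth there by (P1). Thus $G'(u)Lu-L[G(u)]$ is smooth near $w_0$.

Suppose that $G''(u(w_0,t_0))\ne0$. Lemma A.2 then puts $u(\cdot,t_0)$ in $H^{N+1}$ near $w_0$. By (P1) and (P2), $h$ is in $H^{N+1-a}$ near $w_0$, contrary to (iii). So $G''=0$ on $u(U)$, and
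$$q=\lambda_Uu+\mu_U\quad\text{on }U.$$

*Step 4: the affine pieces agree.* For $t\in U_T$, the function $\mathcal P_t(f-\lambda_Uh)$ is constant on $U_W$. Hence $f-\lambda_Uh$ is smooth on $U_W$. If two sets $U_W$ overlap, (iii) forces their slopes to agree. By connectedness there is a common slope $\lambda$, and $f-\lambda h$ is smooth on $\mathbb T^d$.

The smooth function $e=\mathcal P(f-\lambda h)$ has $\nabla_te=0$ at every regular point. By (ii) this extends to $\mathcal Z_1$, and outside $\mathcal Z_1$ it holds by definition. So $e$ depends only on $w$. It is constant on each $U_W$, and hence constant. Thus $q$ is an affine function of $u$, contradicting (8). ∎

**Proof of Theorem 3.2.** (a) Let $u=\mathcal Ph^\star$. Take $G(y)=y+\chi(y)+c$, where $\chi\in C_c^\infty(\mathbb R)$ and $|\chi'|<1$. By (P2) and (P5), $h=\mathcal P^{-1}G(u)$ lies in $H^s$.

The variable $\tilde\eta=-G(-\eta)$ is independent of $Z$, and $c$ can be chosen to give it mean zero. Put $\tilde\varepsilon=\tilde\eta+\mathcal Ph(Z)-h(X)$. Then $\mathbb E[\tilde\varepsilon\mid Z]=0$ and
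$$Y=\mathbf 1\{G(u(Z))>G(-\eta)\}=\mathbf 1\{h(X)+\tilde\varepsilon>0\}.$$
So $h$ generates the same data. The range of $u$ is a nondegenerate interval, so these functions $h$ span an infinite-dimensional space.

(b) If $h_0$ is stable with constant $\kappa$, every nonconstant function within $\kappa/2$ of it in $H^{s_0}$ is stable with constant $\kappa/2$. Hence $\mathcal G$ is open. It is dense by Lemmas A.1 and A.3, since $H^{N-a}$ is dense in $H^s$.

Let $h^\star\in\mathcal G$ and $\mathcal R(h)=0$, and put $u=\mathcal Ph^\star$ and $v=\mathcal Ph$. Strict monotonicity of $F$ and continuity of $u$ and $v$ give
$$(u(z)-u(z'))(v(z)-v(z'))\ge0\quad\text{for all }z,z'.\tag{9}$$
For each $\epsilon>0$, this makes $v$ a Lipschitz function of $u+\epsilon v$. Apply (4) at $h^\star+\epsilon h$, with $\epsilon$ small, $f=h$ and $E=\emptyset$. It gives $h=\lambda'(h^\star+\epsilon h)+\mu'$.

Since $h^\star$ is nonconstant, $\lambda'\epsilon\ne1$. Hence $h=\lambda h^\star+\mu$, and (9) forces $\lambda\ge0$. Conversely, all such functions have zero risk. Finally, $\lambda=0$ is incompatible with (1), because $r$ is nonconstant. ∎

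On $\mathcal H$, interpolation gives
$$\|h-h'\|_{s_0}\le C\|h-h'\|_{-a}^{(s-s_0)/(s+a)}.\tag{10}$$
Hence $\mathcal H\cap\mathcal G$ is open in $\mathcal H$, and a single $\kappa$ serves for any compact subset of it.

It is also dense in $\mathcal H$. Elements of $\mathcal H$ with $\|h\|_s<R$ are dense, and each can be approximated in $H^s$ by functions satisfying (i)–(iii). These conditions survive the affine map that restores the normalization.

### A.2 The algorithm

**Proof of Proposition 4.1.** Fix an integer $\ell$. Partition $\mathcal Z$ into equal cubes of side $\varsigma\asymp n^{-1/(2\ell+d+p)}$. On each cube, fit polynomials of degree less than $\ell$ by least squares.

By Bernstein's inequality and a union bound, with probability tending to one, every cube contains at least $cn\varsigma^{d+p}$ points and has a rescaled Gram matrix with eigenvalues bounded below. Condition on such a design.

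The derivatives of $\phi(\cdot,k)$ are bounded uniformly in $k$, so the bias is $O(\varsigma^\ell)$. Apply Hoeffding's inequality to each fitted coefficient, and take a union bound over cubes and frequencies. With probability tending to one,
$$\max_{|k|\le K}\|\hat\phi(\cdot,k)-\phi(\cdot,k)\|_\infty\le C\sqrt{\log n}\;n^{-\ell/(2\ell+d+p)}.$$
Let $s'=\min(s,d/2)$, so that $\sum_{|k|\le K}\langle k\rangle^{-2s}\le CK^{d-s'}$. By Cauchy–Schwarz,
$$\|(\hat{\mathcal P}-\mathcal P)f\|_\infty\le C\|f\|_s\,K^{(d-s')/2}\sqrt{\log n}\;n^{-\ell/(2\ell+d+p)}.$$
Since $\delta=K^{d/2}n^{-1/2}$, this gives (5) for a sufficiently large fixed $\ell$ and all large $n$.

The functions $r$ are uniformly equicontinuous. The histogram on the same cubes is therefore uniformly consistent. ∎

From now on, condition on preliminary estimators satisfying (5). Put $u=\mathcal Ph^\star$, and let $h_K^\star\in\mathcal H_K$ be the Fourier truncation of $h^\star$. Since $\|f\|_s\le C\delta^{-1}\|f\|_{-a}$ on $S_K$, we have
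$$\|\hat{\mathcal P}f\|\le C\|f\|_{-a}\ \text{ on }S_K,\qquad\mathbb E\|\psi(Z)\|_{-a}^2\le CK^d.\tag{11}$$
The second bound follows by summing the square of the first over an orthonormal basis of $S_K$. We also have
$$\|h_K^\star-h^\star\|_{-a}+\|\hat{\mathcal P}h_K^\star-u\|\le C\delta.\tag{12}$$

**Lemma A.4.** *For each $\rho>0$, we have $\mathbb P(\|\hat h_0-h^\star\|_{-a}>\rho/2)\to0$, uniformly over $h^\star\in\mathcal K$ and $\Lambda$-regular links.*

*Proof.* Let $\hat{\mathcal R}$ be (3) with $\hat r$ and $\hat{\mathcal P}$ in place of $r$ and $\mathcal P$. The first loop is projected stochastic subgradient descent on this convex function, with step $\alpha=(nK^d)^{-1/2}$. Expand $\|\tilde h_m-h_K^\star\|_{-a}^2$, sum over $m$ and use (11). This gives
$$\mathbb E\hat{\mathcal R}(\hat h_0)-\hat{\mathcal R}(h_K^\star)\le\frac C{n\alpha}+C\alpha K^d\le C\delta.$$
On $\mathcal H_K$ we have $|\hat{\mathcal R}-\mathcal R|\le C(\delta+\|\hat r-r\|)$. Also, $\mathcal R(h_K^\star)\le C\delta$. By Proposition 4.1, $\mathcal R(\hat h_0)\to0$ in probability, uniformly.

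Let $\mathcal R_0(h^\star,h)$ be (3) with $u$ in place of $r$, so that $\mathcal R(h)\ge\Lambda^{-1}\mathcal R_0(h^\star,h)$. The function $\mathcal R_0$ is continuous on the compact set $\mathcal K\times\mathcal H$. By the proof of Theorem 3.2(b) and the normalization, it vanishes only when $h=h^\star$. It therefore has a positive lower bound on $\{\|h-h^\star\|_{-a}\ge\rho/2\}$. ∎

Let $\kappa$ be a common stability constant for $\mathcal K$. Using (10), choose $\rho_0$ so that, on $\mathcal H$, the bound $\|h-h^\star\|_{-a}\le2\rho_0$ implies $\|h-h^\star\|_{s_0}\le\kappa$.

**Lemma A.5.** *There are $c_0,C>0$ such that the following holds for large $n$. Let $h\in\mathcal H_K$ satisfy $\|h-h^\star\|_{-a}\le2\rho_0$, and put $D=\|h-h_K^\star\|_{-a}$. Then the direction $g$ computed at $h$ in the second loop satisfies*
$$\mathbb E\langle g,h_K^\star-h\rangle_{-a}\ge c_0D^2-C\delta^2,\qquad\mathbb E\|g\|_{-a}^2\le C(D^2+\delta^2+K^d/B).$$

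*Proof.* Put $v=\mathcal Ph$ and $\hat v=\hat{\mathcal P}h$, so that $\|\hat v-v\|_\infty\le b/4$. Given $\theta$, define the cells
$$A_j=\{z:\hat v(z)/b-\theta\in[j,j+1)\}.$$
Let $p_j=\mathbb P(Z\in A_j)$, and let $n_j$ be the number of batch points in $A_j$. The weights $\omega_j=\mathbb E[\max(n_j-1,0)\mid\theta]/B$ satisfy $p_j-1/B\le\omega_j\le p_j$. Define
$$\mathcal E_\theta(q,q')=\sum_j\omega_j\operatorname{Cov}(q,q'\mid A_j),\qquad|q|_\theta^2=\mathcal E_\theta(q,q)\le\|q\|^2.$$
Unbiasedness of the sample covariance within each cell gives
$$\mathbb E[\langle g,f\rangle_{-a}\mid\theta]=\mathcal E_\theta(r,\hat{\mathcal P}f)\quad\text{for all }f\in S_K.\tag{13}$$
A covariance is half the mean product of differences between two independent draws. Regularity of the link therefore gives the first two bounds below, and the width of the cells gives the third:
$$\mathcal E_\theta(r,u)\ge\Lambda^{-1}|u|_\theta^2,\qquad|r|_\theta\le\Lambda|u|_\theta,\qquad|\hat v|_\theta\le b.\tag{14}$$

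*The drift.* Write $\hat{\mathcal P}(h_K^\star-h)=u+(\hat{\mathcal P}h_K^\star-u)-\hat v$. By (12)–(14) and Cauchy–Schwarz,
$$\mathbb E[\langle g,h_K^\star-h\rangle_{-a}\mid\theta]\ge\Lambda^{-1}|u|_\theta^2-C\delta|u|_\theta\ge\frac{|u|_\theta^2}{2\Lambda}-C\delta^2.\tag{15}$$

Call a cell *heavy* if $p_j\ge2/B$, in which case $\omega_j\ge p_j/2$. At most $C/b$ cells are nonempty. The remaining cells therefore have total probability at most $C/(bB)\le CK^{-d/2}$.

Define the *core* of cell $j$ as $I_j=\{y:y/b-\theta\in(j+\frac14,j+\frac34)\}$. Then $\{v\in I_j\}\subset A_j$. For a heavy cell,
$$\omega_j\operatorname{Var}(u\mid A_j)\ge\tfrac12\mathbb E\big[(u-\mathbb E[u\mid A_j])^2\mathbf 1\{v\in I_j\}\big]\ge\tfrac12\mathbb E\big[\operatorname{Var}(u\mid v)\mathbf 1\{v\in I_j\}\big].$$

Let $\pi(y)$ be the probability, over $\theta$, that $y$ lies in the core of a heavy cell. Every $y$ lies in some core with probability $\frac12$. Hence $\pi\le\frac12$ and $\mathbb E[\frac12-\pi(v)]\le CK^{-d/2}$. By Markov's inequality, the set $E=\{\pi<\frac14\}$ satisfies $\mathbb P(v\in E)\le\kappa$ for large $n$.

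Sum over heavy cells, average over $\theta$, and apply (4) with $f=h^\star$:
$$\mathbb E_\theta|u|_\theta^2\ge\tfrac18\mathbb E\big[\operatorname{Var}(u\mid v)\mathbf 1\{v\notin E\}\big]\ge c\inf_{\lambda,\mu}\|h^\star-\lambda h-\mu\|_{-a}^2.$$
For $e=h^\star-\lambda h-\mu$, the normalization gives $\int e=-\mu$ and $\int ee_\star=1-\lambda$. Since $h^\star-h=e-(1-\lambda)h+\mu$, it follows that $\|h^\star-h\|_{-a}\le C\|e\|_{-a}$. Together with (12) and (15), this proves the first claim.

*The second moment.* By (11), (13) and (14),
$$\|\mathbb E[g\mid\theta]\|_{-a}\le C|u|_\theta\le C(\|u-\hat v\|+b)\le C(D+\delta).$$
Deleting observation $i$ from a cell with $n_j\ge2$ changes $Bg$ by
$$\frac{n_j-1}{n_j}\,(Y_i-\bar Y_{-i})(\psi(Z_i)-\bar\psi_{-i}),$$
where the bars denote means over the other points of the cell. If $n_j=1$, nothing changes.

Given the cell labels, the points in one cell are identically distributed. By Jensen's inequality, the change has expected squared norm at most $4\mathbb E\|\psi(Z)\|_{-a}^2$. The Efron–Stein inequality, applied in each coordinate, and (11) now give
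$$\mathbb E\|g-\mathbb E[g\mid\theta]\|_{-a}^2\le CK^d/B.$$
This proves the second claim. ∎

**Proof of Theorem 4.2.** (a) Let $\Omega_n$ be the event that (5) holds and $\|\hat h_0-h^\star\|_{-a}\le\rho/2$. Its probability tends to one uniformly, by Proposition 4.1 and Lemma A.4. Condition on the data used before the second loop, and work on $\Omega_n$.

For large $n$ we have $h_K^\star\in\mathcal C$, and Lemma A.5 applies at every point of $\mathcal C$. Put $x_m=\mathbb E\|\hat h_m-h_K^\star\|_{-a}^2$. Since projection is nonexpansive,
$$x_m\le\Big(1-\frac{2c_0\gamma}m+\frac{C\gamma^2}{m^2}\Big)x_{m-1}+C_\gamma\Big(\frac{\delta^2}m+\frac{K^d}{Bm^2}\Big).$$
Take $\gamma_0=2/c_0$. The first factor is then at most $1-2/m$ for all $m$ beyond a constant $m_0\ge2$. Also $x_{m_0}\le C$, because $\mathcal C$ is bounded. Multiplying by $m(m-1)$ and summing gives
$$x_M\le C\Big(\frac1{M^2}+\delta^2+\frac{K^d}{BM}\Big)\le C\delta^2.$$
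By (2) and (12), this proves the bound on the projected error. Finally,
$$\mathbb E\|\hat h-h^\star\|_0^2\le CK^{2a}x_M+R^2K^{-2s}\le CK^{-2s}.$$

(b) Choose $h_0$ in the interior of $\mathcal K$ with $\|h_0\|_s<R$. Let $e_1,\dots,e_J$ be the real Fourier basis functions with frequencies $K<|k|\le2K$, so that $J\asymp K^d$. For $\sigma\in\{0,1\}^J$, put
$$h_\sigma=h_0+c_1K^{-s-d/2}\sum_j\sigma_je_j.$$
For small $c_1$ and large $n$, all these functions lie in $\mathcal K$. The Varshamov–Gilbert bound provides $2^{J/8}$ of them with pairwise distances at least $cc_1K^{-s}$ in $H^0$ and at least $cc_1\delta$ in the projected norm.

Generate $Y^\star=\mathcal Ph_\sigma(Z)+\eta$, with $\eta\sim N(0,1)$ independent of $(X,Z)$. The Kullback–Leibler divergence between any two of the sample laws is at most $Cnc_1^2\delta^2=Cc_1^2K^d$. For small $c_1$, Fano's inequality [22] gives both lower bounds. ∎

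### A.3 The results of Section 5

**Proof of Proposition 5.1.** Let $h$ be bounded and continuous with $\mathcal R(h)=0$. Put $u=\mathcal Ph^\star$, $v=\mathcal Ph$ and $S=u+v$. By (9), both $u$ and $v$ are 1-Lipschitz functions of $S$.

Let $I$ be the closure of the range of $S(\cdot,0)$. It is a compact interval, and it contains every value of $S$ because $\mathcal P_t=Q_t\mathcal P_0$. It is nondegenerate because $u$ is nonconstant. We can therefore write
$$v=\lambda S+\mu+G(S),$$
where $G$ is continuous on $I$ and vanishes at both endpoints. Note that $G(S)$ lies in the range of $\mathcal P$.

Suppose that $G\not\equiv0$, and let $y$ maximize $|G|$. Then $y$ is interior, so $S(\cdot,0)$ takes values on both sides of $y$. The same holds for $S(\cdot,t)$ with $t>0$ small. By connectedness, $S(w,t)=y$ for some $w$. Hence
$$G(y)=\int G(S(w',0))\,Q_t(w,dw').$$
Full support and continuity force $G\equiv G(y)$ on $I$, a contradiction.

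Thus $v=\lambda(u+v)+\mu$, and $\lambda\ne1$ since $u$ is nonconstant. So $v$ is an affine function of $u$, with nonnegative slope by (9). Injectivity of $\mathcal P$ completes the proof. ∎

**Proof of Proposition 5.2.** The positive smooth conditional densities form a Baire space. By continuity, $\mathcal R_{\rm sign}(h)=0$ is equivalent to $\mathcal Ph^\star\cdot\mathcal Ph\ge0$ everywhere.

Let $\mathcal B_m$ be the set of densities for which some $h,g$ in the unit ball of $H^0$ satisfy the following conditions:

- $\mathcal Ph\cdot\mathcal Pg\ge0$ everywhere;
- $\max\mathcal Ph\ge1/m$ and $\min\mathcal Ph\le-1/m$;
- the projections of $h$ and $g$ onto $S_m$ have Gram determinant at least $1/m$.

Every density violating the conclusion lies in some $\mathcal B_m$. Each $\mathcal B_m$ is closed: along a convergent sequence of densities, take weak limits of $h$ and $g$, and note that their images converge uniformly. It remains to show that $\mathcal B_m$ has empty interior.

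Any density can be approximated by a positive one of the form $1+\sum_{i=1}^Ja_i(z)e_i(x)$. Here the $a_i$ are polynomials, and $1,e_1,\dots,e_J$ is the real Fourier basis of some $S_{m'}\supset S_m$. Choose positive integers with $n_1>\max_i\deg a_i$ and $n_{i+1}>n_i+1$. For small $\epsilon>0$, replace $a_i$ by
$$\tilde a_i=a_i+\epsilon(z_1^{n_i}+z_2^{n_i+1}).$$
The polynomials $1,\tilde a_1,\dots,\tilde a_J$ are linearly independent and span the range of the resulting $\mathcal P$.

Every nonconstant element of this span is irreducible. Indeed, let $i$ be the largest index with a nonzero coefficient, and give the variables the weights $(n_i+1,n_i,1,\dots,1)$. The part of highest weight is a multiple of $z_1^{n_i}+z_2^{n_i+1}$, which is irreducible because the exponents are coprime. Any nontrivial factorization would also factor this part.

Now let $u=\mathcal Ph$ take both signs, and let $v=\mathcal Pg$ satisfy $uv\ge0$. Rotate the coordinates so that a segment joining interior points with opposite signs of $u$ is parallel to the last axis. Write $z'$ for the other coordinates. For $z'$ in an open set, the line over $z'$ contains a point of the cube at which $u$ changes sign. Both $u$ and $v$ vanish at that point.

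If $u$ did not divide $v$, Gauss's lemma and Bézout's identity would give polynomials $A,A'$ such that $Au+A'v$ is a nonzero polynomial in $z'$ alone. That polynomial would vanish on an open set, which is impossible. So $u$ divides $v$.

Since $v$ is constant or irreducible, $v=\lambda u$ for a real $\lambda$. The projections of $g$ and $\lambda h$ onto $S_{m'}$ then coincide, so the Gram determinant vanishes. Hence the perturbed density is not in $\mathcal B_m$. ∎
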